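# THE EXACT RANGE AND RATE OF UNIFORM ASYMPTOTIC NORMALITY FOR LOCATION M-ESTIMATES WITH A GENERALIZED S-SCALE

Claude

*Autonomous unpublished manuscript*

## Abstract

Location M-estimates computed with a generalized S-scale are known to be uniformly asymptotically normal over certain contamination neighborhoods. For the usual estimate with 50% breakdown point at the normal model, the known result allows 25% of contamination and gives no rate. We consider monotone Lipschitz score functions that are constant for large arguments, and central distributions with an even, positive density. We prove that uniform asymptotic normality holds over a neighborhood of positive size if and only if the size is below the breakdown point and the scores are continuously differentiable (the scale score away from the origin). In that case we find the exact order of the largest error of the normal approximation. It is the modulus of continuity at $n^{-1/2}$ of the derivatives of the scores, with the scale score taken on a logarithmic axis. In particular, the usual estimate has error of exact order $n^{-1/2}$ for every fixed positive contamination level below 50%. The upper bound extends to the studentized estimate, to the bootstrap, and to a small Lévy enlargement of the neighborhood.

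**Key words:** M-estimates, GS-estimates, Berry–Esseen bounds, contamination neighborhoods, U-statistics.

**MSC:** 62F35, 62E20.

## 1 Introduction

A robust estimate is used when the distribution of the data is only known to lie near a parametric model. A normal approximation is then dependable only if its error is small for all the distributions under consideration at once. It is natural to ask how large that set can be, and how quickly the largest error decreases.

Uniform limit theorems for M-estimates go back to Hampel (1971), Huber (1981), Clarke (1986) and Davies (1998). These results either require symmetry or do not determine the size of the neighborhood. Salibian-Barrera and Zamar (2004) obtained neighborhoods of known size for location M-estimates with an S-scale. At the normal model they allow 11% of contamination when the breakdown point is 50%. Omelka and Salibian-Barrera (2010) extended this approach to regression, again with a trade-off between size and breakdown point. Dudley, Sidenko and Wang (2008) proved uniform limit theorems over nonparametric families for a different class of estimates, based on $t$ likelihoods.

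The closest work is Berrendero and Zamar (2006). They replaced the S-scale by the generalized S-scale (GS-scale) of Croux, Rousseeuw and Hössjer (1994), which needs no auxiliary location. Their Theorem 3 raises the admissible contamination to 25% for a breakdown point of 50%. To reach 38%, they lower the breakdown point to 38%. The theorem assumes twice continuously differentiable scores and provides no rate.

Berry–Esseen upper bounds for M-estimates have been obtained by Pfanzagl (1971), Bentkus, Bloznelis and Götze (1997) and Shao and Zhang (2022), among others. They assume a nondegenerate limit law. Uniform nondegeneracy is precisely the step that limits the size of the neighborhood in Berrendero and Zamar (2006).

In this paper we keep the estimate of Berrendero and Zamar and determine both the range and the rate of its uniform asymptotic normality. The scores are monotone, Lipschitz and eventually constant throughout.

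First, we show that there is no trade-off. For continuously differentiable scores and any continuous, strictly increasing central distribution, a uniform error bound holds at every contamination level below the breakdown point. Second, when the central density is even and positive, we prove a matching lower bound for each such pair of scores and each positive level below the breakdown point. Third, for the same central distributions, we show that neither the bound on the level nor continuous differentiability can be relaxed.

Section 2 defines the estimates and lists the assumptions. Section 3 gives the upper bound and Section 4 the lower bound. Section 5 gives the necessary and sufficient conditions. Conclusions are in Section 6, and all proofs are in the appendix.

## 2 Definitions and technical preliminaries

Let $x_1,\dots,x_n$ be i.i.d. with distribution $F$, and let $F_n$ be their empirical distribution. By equivariance, we may take the location and scale parameters of the model to be 0 and 1. The contamination neighborhood of $F_0$ and its enlargement in the Lévy distance $d_L$ are

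$$\mathcal F(\epsilon,F_0)=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ arbitrary}\},\qquad \mathcal F_\delta=\{F:\ d_L(F,G)\le\delta\text{ for some }G\in\mathcal F(\epsilon,F_0)\}. \tag{1}$$

The family $\mathcal F_\delta$ contains the corresponding Kolmogorov, Prokhorov and total variation enlargements.

For $\theta=(t,\ell)$, where $\ell$ is the logarithm of a scale, put

$$g_n(\theta)=\frac1n\sum_{i}\psi\big((x_i-t)e^{-\ell}\big),\qquad h_n(\ell)=\binom n2^{-1}\sum_{i<j}\chi\big((x_i-x_j)e^{-\ell}\big)-b, \tag{2}$$

and $\Psi_n=(g_n,h_n)^\top$. The GS-scale is $\hat\sigma_n=\inf\{s>0:h_n(\log s)\le0\}$. The location M-estimate $\hat\mu_n$ is the midpoint of the set of solutions of $g_n(t,\log\hat\sigma_n)=0$. If $\hat\sigma_n=0$ this equation is undefined, and we take $\hat\mu_n$ to be the sample median. We write $\hat\theta_n=(\hat\mu_n,\log\hat\sigma_n)$.

Let $\Psi=(g,h)^\top=E_F\Psi_n$. When $\Psi$ has a unique zero we denote it by $\theta_F=(\mu,\log\sigma)$, where $\mu=\mu(F)$ and $\sigma=\sigma(F)$. The breakdown point of the GS-scale is

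$$\epsilon^*=\min\{\sqrt{1-b},\,1-\sqrt{1-b}\}, \tag{3}$$

which equals $1/2$ for $b=3/4$. We use the following conditions.

**A1.** *$F_0$ is continuous and strictly increasing on $\mathbb R$.*

**A2.** *$\psi$ is Lipschitz, odd and nondecreasing, with $\psi=1$ on $[r,\infty)$. $\chi$ is Lipschitz, even and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi=1$ on $[k,\infty)$. Here $r,k>0$ and $0<b<1$.*

**A3.** *$\psi$ is continuously differentiable on $\mathbb R$, and $\chi$ is continuously differentiable on $(0,\infty)$.*

**A4.** *$F_0$ has an even, strictly positive density.*

Clearly A4 implies A1. All four conditions hold in the setting of Berrendero and Zamar (2006). They do not list the monotonicity of $\psi$, but it is a hypothesis of the consistency theorem they invoke.

Under A3, let $\xi(x)=x\chi'(x)$, with $\xi(0)=0$. Let $X,X'$ be independent with distribution $F$, and $U=(X-t)e^{-\ell}$. Then

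$$J(\theta)\doteq-\nabla\Psi(\theta)=\begin{pmatrix}a&d\\0&c\end{pmatrix},\qquad a=e^{-\ell}E\psi'(U),\quad d=E[U\psi'(U)],\quad c=E\,\xi\big((X-X')e^{-\ell}\big). \tag{4}$$

Similarly $J_n=-\nabla\Psi_n$. When no argument is shown, these quantities are evaluated at $\theta_F$. With $\bar\chi(x)=E\chi((x-X)/\sigma)-b$, the influence functions of the log-scale and of the location, and the asymptotic variance, are

$$\beta(x)=\frac{2\bar\chi(x)}c,\qquad \phi(x)=\frac1a\Big[\psi\Big(\frac{x-\mu}\sigma\Big)-d\,\beta(x)\Big],\qquad v=v(F)=E\phi^2(X). \tag{5}$$

(In the September 2004 version of Berrendero and Zamar's paper, the scale term is printed with a plus sign. The minus sign follows from $\partial g/\partial\ell=-d$.)

Let $\hat\phi$ be obtained from (5) by replacing $\theta_F$, $J$ and $F$ with $\hat\theta_n$, $J_n(\hat\theta_n)$ and $F_n$. Set $\hat v_n=n^{-1}\sum_i\hat\phi^2(x_i)$, or $\hat v_n=1$ if this is undefined or zero.

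The largest error of the normal approximation over a family $\mathcal F$ is

$$\rho_n(\mathcal F)=\sup_{F\in\mathcal F}\sup_{x\in\mathbb R}\Big|P_F\Big\{\frac{\sqrt n(\hat\mu_n-\mu)}{\sqrt{v(F)}}\le x\Big\}-\Phi(x)\Big|.$$

A sequence of statistics is uniformly asymptotically normal (u.a.n.) over $\mathcal F$ if the corresponding supremum tends to zero.

Finally, put $\tilde\chi(u)=\chi(e^u)$ and

$$\omega(s)=\sup_{|u-u'|\le s}|\psi'(u)-\psi'(u')|+\sup_{|u-u'|\le s}|\tilde\chi'(u)-\tilde\chi'(u')|,\qquad \omega_n=\omega(n^{-1/2}). \tag{6}$$

Under A2 and A3, both derivatives are continuous and vanish at $\pm\infty$, so $\omega_n\to0$.

## 3 Uniform asymptotic normality up to the breakdown point

Our first result needs neither symmetry nor unimodality of $F_0$.

**Theorem 1.** *Assume A1–A3 and $0\le\epsilon<\epsilon^*$. There exist $\delta>0$ and $C<\infty$, depending only on $\epsilon,F_0,\psi,\chi,b$, such that $\theta_F$ is well defined on $\mathcal F_\delta$, $\inf_{\mathcal F_\delta}v>0$, and*

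$$\rho_n(\mathcal F_\delta)\le C\,\omega(n^{-1/2})\qquad\text{for all }n\ge2.$$

*The same bound holds when $v(F)$ is replaced by $\hat v_n$.*

The full range of $\epsilon$ is obtained by comparing the two tails of $\phi$. The location score takes opposite values there, whereas $\bar\chi$ differs from the single constant $1-b$ by a function whose integral is uniformly bounded. Hence the two terms in (5) cannot cancel on both sides.

Table 1 compares the ranges for $F_0=\Phi$, Tukey's score $\chi_k(x)=1-(1-x^2/k^2)_+^3$ and the Fisher-consistent choice of $b$.

| $k$ | Breakdown point | Berrendero and Zamar (2006) | Theorem 1 |
|---|---|---|---|
| 0.99 | 0.50 | 0.25 | 0.50 |
| 1.25 | 0.44 | 0.31 | 0.44 |
| 1.50 | 0.40 | 0.36 | 0.40 |
| 1.58 | 0.38 | 0.38 | 0.38 |

*Table 1: Supremum of the contamination levels covered. The first three columns are from Table 1 of Berrendero and Zamar (2006).*

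Since $\mathcal F_\delta$ contains discrete distributions, Theorem 1 also applies to resampling. Stars denote estimates computed from $n$ i.i.d. draws from $F_n$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $F\in\mathcal F_{\delta/2}$. With probability at least $1-2e^{-n\delta^2/2}$,*

$$\sup_x\Big|P^*\Big\{\frac{\sqrt n(\hat\mu_n^*-\mu(F_n))}{\sqrt{\hat v_n^*}}\le x\Big\}-P_F\Big\{\frac{\sqrt n(\hat\mu_n-\mu(F))}{\sqrt{\hat v_n}}\le x\Big\}\Big|\le2C\omega_n .$$

## 4 The exact rate of uniform asymptotic normality

The order of the bound on $\rho_n$ in Theorem 1 is attained by every pair of scores, already on the contamination neighborhood itself.

**Theorem 2.** *Assume A2–A4 and $0<\epsilon<\epsilon^*$. Then*

$$0<\liminf_{n\to\infty}\frac{\rho_n(\mathcal F(\epsilon,F_0))}{\omega(n^{-1/2})}\le\limsup_{n\to\infty}\frac{\rho_n(\mathcal F(\epsilon,F_0))}{\omega(n^{-1/2})}<\infty .$$

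Under these assumptions the error is therefore never $o(n^{-1/2})$. It has order $n^{-1/2}$ if and only if $\psi'$ and $\tilde\chi'$ are Lipschitz (see (7) below). This is the case for the twice continuously differentiable scores of Berrendero and Zamar (2006).

Slower rates also occur. With Tukey's $\chi_k$ and $\psi'(x)$ proportional to $(1-x^2)_+^\alpha$, where $0<\alpha\le1$, the exact order is $n^{-\alpha/2}$.

## 5 Necessary and sufficient conditions for uniform asymptotic normality

We now drop A3. Formula (5) may then be meaningless, so we allow an arbitrary variance functional.

**Theorem 3.** *Assume A2 and A4, and let $\mathcal F=\mathcal F(\epsilon,F_0)$ with $0<\epsilon<1$.*

*(a) Let $\epsilon<\epsilon^*$. Then $\mu(F)$ is well defined on $\mathcal F$. There exists $v_*:\mathcal F\to(0,\infty)$, not depending on $n$, such that $\sqrt n(\hat\mu_n-\mu)/\sqrt{v_*(F)}$ is u.a.n. over $\mathcal F$ if and only if A3 holds.*

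*(b) Let $\epsilon\ge\epsilon^*$. Then no centering and scaling make $\hat\mu_n$ u.a.n. over $\mathcal F$. In fact,*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}\ \inf_{m\in\mathbb R,\,s>0}\ \sup_x\big|P_F\{\hat\mu_n\le m+sx\}-\Phi(x)\big|\ge\frac14 .$$

It is classical that an atom at a corner of $\psi$ can destroy asymptotic normality, and the uniform result of Huber (1981) excludes such atoms. Part (a) shows that every failure of A3 destroys uniformity, whether or not it is a corner. This is so even when the failure is confined to the auxiliary scale score.

## 6 Conclusions

For location M-estimates with a GS-scale, nothing is gained in the range of uniform asymptotic normality by lowering the breakdown point. Take $F_0=\Phi$, Tukey's score with $b=3/4$ ($k\approx0.99$), and a twice continuously differentiable $\psi$ satisfying A2. The estimate has a 50% breakdown point, and for every fixed $0<\epsilon<1/2$ its largest normal approximation error has exact order $n^{-1/2}$. The usual studentized intervals for $\mu(F)$ have coverage error $O(n^{-1/2})$, uniformly over the neighborhood.

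As in the earlier work, the centering is $\mu(F)$. Inference on the location of the uncontaminated model must also allow for the bias. We have not optimized $\delta$, nor determined how the constants behave as $\epsilon\uparrow\epsilon^*$.

## Appendix: proofs

We write $K=1-\chi$. The letter $C$ denotes constants depending only on $\epsilon,F_0,\psi,\chi,b$, and $\Sigma=\Sigma(F)$ is the covariance matrix of $(\phi(X),\beta(X))$.

Under A2 and A3, the function $\omega$ is nondecreasing, subadditive and not identically zero. Hence

$$\omega(xs)\le(1+x)\,\omega(s),\qquad \lim_{s\downarrow0}\frac{\omega(s)}s=\sup_{s>0}\frac{\omega(s)}s\in(0,\infty]. \tag{7}$$

In particular $n^{-1/2}\le C\omega_n$. On a fixed bounded set of values of $\theta$, the kernels of the entries of $J_n(\theta)$ are bounded and have modulus of continuity at most $C\omega$, uniformly in the data. This uses the compact support of $\psi'$ and the identity $\xi(x)=\tilde\chi'(\log|x|)$. Thus, on such a set,

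$$|J_n(\theta')-J_n(\theta)|+|J(\theta')-J(\theta)|\le C\omega(|\theta'-\theta|). \tag{8}$$

If $d_L(F,G)<s$, then $|F(x)-G(x)|\le s+F(x+s)-F(x-s)$. Integration by parts therefore gives, for Lipschitz $f$ with integrable derivative,

$$\Big|\int f\,d(F-G)\Big|\le(\|f'\|_1+2\|f'\|_\infty)\,d_L(F,G). \tag{9}$$

**Lemma 1.** *Assume A1–A3 and $\epsilon<\epsilon^*$. There are $\delta,\kappa>0$ and a rectangle $\Theta=[-M,M]\times[-L,L]$ such that the following hold on $\mathcal F_\delta$.*

*(a) $h(-L)\ge\kappa$ and $h(L)\le-\kappa$. For $|\ell|\le L$, $g(-M,\ell)\ge\kappa$ and $g(M,\ell)\le-\kappa$.*

*(b) $a\ge\kappa$ and $c\ge\kappa$ throughout $\Theta$. Hence $\Psi$ has a unique zero, which is interior to $\Theta$.*

*(c) $\theta_F$, $J(\theta_F)$ and $\Sigma(F)$ are bounded and uniformly $d_L$-continuous.*

*(d) $v(F)\ge\kappa$.*

**Proof of Lemma 1:** First let $F\in\mathcal F(\epsilon,F_0)$. We have

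$$(1-\epsilon)^2E_{F_0\times F_0}K\big((X-X')e^{-\ell}\big)\le 1-b-h(\ell)\le\epsilon^2+\sup_xP_{F_0}\{|X-x|\le ke^\ell\}.$$

The left side tends to $(1-\epsilon)^2>1-b$ as $\ell\to\infty$. The right side tends to $\epsilon^2<1-b$ as $\ell\to-\infty$. This determines $L$. Next,

$$g(M,\ell)\le(1-\epsilon)E_{F_0}\psi\big((X-M)e^{-\ell}\big)+\epsilon\longrightarrow2\epsilon-1<0$$

as $M\to\infty$, uniformly in $|\ell|\le L$. The bound at $-M$ is analogous, and (a) follows.

Since $\psi',\xi\ge0$, the functions $a$ and $c$ are at least $(1-\epsilon)^2$ times their values under $F_0$. Those values are continuous in $\theta$ and positive by A1. This gives (b).

The functions $\psi'$, $x\psi'(x)$ and $\xi$ are uniform limits of smooth compactly supported functions. Applying (9) in one variable at a time shows that $\Psi$ and $J$ are uniformly $d_L$-continuous in $F$, uniformly on $\Theta$. So (a) and (b) extend to some $\mathcal F_\delta$, with a smaller $\kappa$. It follows that $\theta_F$ and $J(\theta_F)$ are uniformly continuous there, and so are $\phi$ and $\beta$ in the supremum norm. These two functions are uniformly bounded, and their derivatives are uniformly bounded in $L^1$ and $L^\infty$. Applying (9) to their squares and their product proves (c).

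By (c), after decreasing $\delta$ and $\kappa$, it suffices to prove (d) on $\mathcal F(\epsilon,F_0)$. Let $m(x)=EK((x-X)/\sigma)\ge0$. Then

$$\bar\chi=1-b-m,\qquad \int m(x)\,dx\le2ke^L.$$

Choose $\Lambda\ge1$ with $|2d/c|\le\Lambda$ for all $F$, and put $R=M+re^L$. For $x\ge R$,

$$a\phi(x)-a\phi(-x)\ge2-\Lambda\,[m(x)+m(-x)].$$

The average of the right side over $[R,R+2\Lambda ke^L]$ is at least 1. So $|a\phi|\ge1/2$ at some point of a fixed compact interval. Since $a\phi$ is uniformly Lipschitz, $|a\phi|\ge1/4$ on an interval of fixed length around that point. By A1, the $F_0$-probability of such an interval is bounded below. Now (d) follows from $v\ge(1-\epsilon)E_{F_0}\phi^2$. □

Define

$$Y_n=\sqrt n(\hat\theta_n-\theta_F),\qquad Y_n^0=J^{-1}\sqrt n\,\Psi_n(\theta_F),$$

$$N=1+\sqrt n\,\big(\|F_n-F\|_\infty+|\Psi_n(\theta_F)|+|J_n-J|\big).$$

**Lemma 2.** *Under the assumptions of Lemma 1, there is $\eta>0$ such that the following hold for all $F\in\mathcal F_\delta$. Changing one observation changes $N$ by at most $C/\sqrt n$, and $EN^4\le C$. The event $A_n=\{N\le\eta\sqrt n\}$ has probability at least $1-C/n^2$. On $A_n$ we have $\Psi_n(\hat\theta_n)=0$ and*

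$$|Y_n|\le CN,\qquad |Y_n-Y_n^0|\le C\omega_nN^2,\qquad |\hat v_n-v|\le\min\{C\omega_nN,\ v/2\}. \tag{10}$$

**Proof of Lemma 2:** The entries of $\Psi_n(\theta_F)$ and $J_n-J$ are centered U-statistics with bounded kernels of degree at most two. They change by at most $C/n$ when one observation changes, and so does $\|F_n-F\|_\infty$. By the bounded differences inequality, each entry exceeds $s$ in absolute value with probability at most $2e^{-ns^2/C}$. Also $P\{\|F_n-F\|_\infty>s\}\le2e^{-2ns^2}$ (Massart, 1990). These bounds and Markov's inequality prove the statements about $N$ and $P(A_n)$.

Let $\eta$ be small. On $A_n$, by (8), the diagonal entries of $J_n(\theta)$ are at least $\kappa/2$ on a ball of fixed radius around $\theta_F$. So the monotone function $h_n$ has a unique zero, within $CN/\sqrt n$ of $\log\sigma$. Then $|g_n(\mu,\log\hat\sigma_n)|\le CN/\sqrt n$, and the same argument applies to $g_n(\cdot,\log\hat\sigma_n)$. This proves $|Y_n|\le CN$.

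On the segment from $\theta_F$ to $\hat\theta_n$, (7) and (8) give

$$|J_n(\theta)-J|\le C\omega(N/\sqrt n)\le C\omega_nN.$$

Integrating along the segment proves the second bound in (10).

The functions $\chi((x-\cdot)/\sigma)$ and $\phi^2$ have uniformly bounded total variation, so their integrals against $F_n-F$ are at most $C\|F_n-F\|_\infty$ in absolute value. Hence $\|\hat\phi-\phi\|_\infty$, and then $|\hat v_n-v|$, are at most $C\omega(N/\sqrt n)$. This is at most $v/2$ when $\eta$ is small. □

Put $T_n=Y_{n,1}/\sqrt v$, $S_n=Y_{n,1}^0/\sqrt v$, $\gamma=\phi/\sqrt v$ and $\nu=2d/(ac\sqrt v)$. Hoeffding's decomposition gives

$$S_n=W_n+Q_n,\qquad W_n=\frac1{\sqrt n}\sum_i\gamma(x_i),\qquad Q_n=\frac{-\nu}{\sqrt n\,(n-1)}\sum_{i<j}\chi^\circ(x_i,x_j), \tag{11}$$

where $\chi^\circ(x,y)=\chi((x-y)/\sigma)-b-\bar\chi(x)-\bar\chi(y)$ is a bounded degenerate kernel. By orthogonality, $\|Q_n\|_2\le C/\sqrt n$. Likewise, replacing one observation by an independent copy changes $Q_n$ by at most $C/n$ in $L^2$.

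**Proof of Theorem 1:** We use Theorem 2.1 of Chen and Shao (2007). Let $\Delta$ be a function of the sample, and let $\Delta_i$ be its value when $x_i$ is replaced by an independent copy. Since $E\gamma=0$ and $E\gamma^2=1$, their theorem gives

$$\sup_x|P\{W_n+\Delta\le x\}-\Phi(x)|\le\frac{6.1\,E|\gamma|^3}{\sqrt n}+E|W_n\Delta|+\frac1{\sqrt n}\sum_iE|\gamma(x_i)(\Delta-\Delta_i)|. \tag{12}$$

We apply this to a quadratic envelope of the remainder, a device also used by Pinelis and Molzon (2016) and Shao and Zhang (2022).

Let $\Delta=|Q_n|+C\omega_nN^2$. By (10), on $A_n$ both $T_n$ and $T_n\sqrt{v/\hat v_n}$ lie between $W_n-\Delta$ and $W_n+\Delta$. By Lemma 2 and the bounds on $Q_n$,

$$\|\Delta\|_2\le C\omega_n,\qquad \|\Delta-\Delta_i\|_2\le C\omega_n/\sqrt n.$$

By Lemma 1, $\gamma$ is uniformly bounded. So the right side of (12) is at most $C\omega_n$ for both $\Delta$ and $-\Delta$. Adding $P(A_n^c)$ finishes the proof. □

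**Proof of Corollary 1:** By Massart's inequality, $\|F_n-F\|_\infty\le\delta/2$ with the stated probability. On that event $F_n\in\mathcal F_\delta$, and Theorem 1 applies to both $F_n$ and $F$. □

The lower bound requires a second-order expansion. Let $\mathcal T$ be the class of functions with a smooth, compactly supported Fourier transform, and let $Z$ be standard normal. Define

$$R_n(y)=\frac1{\omega_n}\Big[\sqrt n\,\Psi\big(\theta_F+y/\sqrt n\big)+Jy\Big],$$

$$D_n=\Big(J^{-1}\big[R_n(Y_n^0)-\omega_n^{-1}(J_n-J)Y_n^0\big]\Big)_1,$$

$$\Gamma=E\gamma^3(X)+3\nu\,E\big[\gamma(X)\gamma(X')K((X-X')/\sigma)\big].$$

By (7) and (8), the functions $R_n$ are bounded and equi-Lipschitz on compact sets, and $|D_n|\le CN^2$. In particular $D_n$ is uniformly integrable.

**Lemma 3.** *Under the assumptions of Lemma 1, let $F=G_n$ be any sequence in $\mathcal F(\epsilon,F_0)$. For $f\in\mathcal T$,*

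$$Ef(T_n)-Ef(Z)=\frac{\Gamma}{6\sqrt n}Ef'''(Z)+\frac{\omega_n}{\sqrt v}E[f'(S_n)D_n]+o(\omega_n). \tag{13}$$

**Proof of Lemma 3:** Let

$$\hat R_n(y)=\omega_n^{-1}\big\{\sqrt n\,[\Psi_n(\theta_F+y/\sqrt n)-\Psi_n(\theta_F)]+J_ny\big\}.$$

This is a vector of U-statistics with mean $R_n(y)$. On compact sets of values of $y$, its kernels are bounded and Lipschitz in $y$, uniformly in $n$. Chebyshev's inequality on a finite net shows that $\hat R_n-R_n\to0$ in probability, locally uniformly.

On $A_n$, the estimating equation reads

$$J(Y_n-Y_n^0)=\omega_n\hat R_n(Y_n)-(J_n-J)Y_n.$$

Together with (10), this gives $(T_n-S_n)/\omega_n-D_n/\sqrt v\to0$ in probability. On $A_n$ this difference is at most $CN^2$ in absolute value. Taylor's formula then yields

$$Ef(T_n)=Ef(S_n)+\frac{\omega_n}{\sqrt v}E[f'(S_n)D_n]+o(\omega_n).$$

The expansion of $Ef(S_n)$ is the standard one for U-statistics (see Bickel, Götze and van Zwet, 1986), and we derive it directly. Uniformly for $s$ in compact sets,

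$$Ee^{isS_n}=Ee^{isW_n}+isE[Q_ne^{isW_n}]+O(1/n),$$

$$Ee^{isW_n}=e^{-s^2/2}\Big[1+\frac{(is)^3E\gamma^3}{6\sqrt n}\Big]+O(1/n).$$

By the degeneracy of $\chi^\circ$,

$$E[Q_ne^{isW_n}]=-\frac{\nu\sqrt n}2\big(Ee^{is\gamma/\sqrt n}\big)^{n-2}E\Big[\chi^\circ(X,X')\big(e^{is\gamma(X)/\sqrt n}-1\big)\big(e^{is\gamma(X')/\sqrt n}-1\big)\Big].$$

Since $E\gamma=0$, we have $E[\gamma(X)\gamma(X')\chi^\circ(X,X')]=-E[\gamma(X)\gamma(X')K((X-X')/\sigma)]$. Therefore

$$Ee^{isS_n}=e^{-s^2/2}\Big[1+\frac{(is)^3\Gamma}{6\sqrt n}\Big]+O(1/n).$$

Fourier inversion gives (13). □

We next construct the distributions used in Theorems 2 and 3. For this we assume only A2, A4 and $0<\epsilon<\epsilon^*$.

Let $G$ be absolutely continuous. Then $E_G\psi((X-t)e^{-\ell})$ and $E_G\chi((X-z)e^{-\ell})$ are differentiable in $\theta$, with derivatives that are jointly continuous in $(\theta,z)$. Indeed, after a change of variable these derivatives are integrals of bounded functions against translates and dilates of the density, which vary continuously in $L^1$.

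Lemma 1(a) holds on $\mathcal F(\epsilon,F_0)$ with the same proof. The $F_0$ component makes $g(\cdot,\ell)$ and $h$ decrease on $\Theta$ at a rate bounded away from zero. So, even without A3, $\theta_F$ is unique on $\mathcal F(\epsilon,F_0)$, and by (9) it is uniformly $d_L$-continuous there. Moreover, (4) and (5) make sense at the absolutely continuous members of the neighborhood.

**Lemma 4.** *There is an absolutely continuous $G\in\mathcal F(\epsilon/2,F_0)$ with $d>0$ and $E_G[\phi\beta]<0$.*

**Proof of Lemma 4:** Let $B$ be the standard exponential distribution, and let $B'$ be uniform on $[-re^L-\Lambda,-re^L]$, with $\Lambda>0$ to be chosen. For $0\le s\le1$, put

$$G=(1-\epsilon/2)F_0+(\epsilon/2)\,[sB+(1-s)B'].$$

Then

$$g(0,\log\sigma(G))=(\epsilon/2)\,[\,sE_B\psi(X/\sigma(G))-(1-s)\,].$$

This is continuous in $s$, negative at $s=0$ and positive at $s=1$. Choose a zero, which necessarily satisfies $s\ge1/2$. Then $\mu(G)=0$. Neither $F_0$ nor $B'$ contributes to $d$, so

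$$d=(\epsilon s/2)\,E_B[(X/\sigma)\psi'(X/\sigma)]>0.$$

Define $I(P,P')=\iint\psi(x/\sigma)K((x-y)/\sigma)\,P(dx)P'(dy)$. By symmetry $I(F_0,F_0)=0$, and clearly $I(B,B)\ge0$. Also $I(F_0,B)\ge0$, because $K((x-y)/\sigma)\ge K((x+y)/\sigma)$ for $x,y>0$. The term $I(B,F_0)$ has a positive lower bound over $\sigma\in[e^{-L},e^L]$. Each term involving $B'$ is at most $2ke^L/\Lambda$ in absolute value.

Hence $I(G,G)>0$ for large $\Lambda$. Since $E_G\psi(X/\sigma)=0$,

$$a\,E_G[\phi\beta]=-\frac2c\,I(G,G)-d\,E_G\beta^2<0.\qquad\square$$

For $0<p\le\epsilon/2$ and $u\in\mathbb R$, we define $G_{p,u}\in\mathcal F(\epsilon,F_0)$ in two ways, one for each score. Here $\delta_z$ is the point mass at $z$, and $\mu,\sigma$ are evaluated at $G_{p,u}$ itself.

*Location case.* Let $\zeta=\psi$, $G=F_0$ and $G_{p,u}=(1-p)G+p\delta_z$, where $(z-\mu)/\sigma=u$. Put

$$\tau=p,\qquad \mathbf e=(1,0)^\top,\qquad l(y)=-y_1/\sigma-uy_2.$$

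*Scale case.* Let $\zeta=\tilde\chi$, let $G$ be as in Lemma 4, and let $G_{p,u}=(1-p)G+(p/2)(\delta_z+\delta_{z+w})$, where $z=M+re^L+1$ and $w/\sigma=e^u$. Put

$$\tau=p^2/2,\qquad \mathbf e=(0,1)^\top,\qquad l(y)=-y_2.$$

A suitable $z$, respectively $w$, exists by the intermediate value theorem, since $\theta_F$ is continuous and stays in $\Theta$. We fix one choice for each $(p,u)$. In both cases, for $F=G_{p,u}$ and small $y$,

$$\Psi(\theta_F+y)=\Psi^{s}(\theta_F+y)+\tau\,\zeta\big(u+l(y)+O(|y|^2)\big)\,\mathbf e. \tag{14}$$

Here $\Psi^s$ is a constant plus integrals in which at least one variable has distribution $G$. The $O$ term is absent in the scale case, and is uniform for bounded $u$ in the location case.

Let $Y\sim N(0,\Sigma)$. When $J$, $\Sigma$ and $\sigma$ are evaluated at $G$,

$$(J^{-1}\mathbf e)_1\ne0,\qquad \operatorname{Cov}(Y_1,l(Y))\ne0. \tag{15}$$

In the location case $\Sigma$ is diagonal by symmetry, and the two numbers are $1/a$ and $-v/\sigma$. In the scale case they are $-d/(ac)$ and $-E_G[\phi\beta]$.

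We also need a standard property of the Hermite polynomials $H_m$. Let $(W,V)$ be centered and jointly normal, with $\operatorname{Var}W=1$ and correlation $\varrho\neq0$. For continuous $q$ of polynomial growth,

$$E[H_m(W)q(V)]=\varrho^mE\big[H_m\big(V/\sqrt{\operatorname{Var}V}\big)\,q(V)\big]. \tag{16}$$

By completeness, $q=0$ if the left side vanishes for all $m\ge0$. Likewise, $q$ is linear if it vanishes for all $m\ne1$.

**Proof of Theorem 2:** The upper bound follows from Theorem 1. Suppose that $\rho_n=o(\omega_n)$ along a subsequence. All limits below are taken along it or along further subsequences. Since $|Ef(T_n)-Ef(Z)|\le\rho_n\|f'\|_1$, Lemma 3 gives

$$\frac{\Gamma}{6\sqrt n\,\omega_n}Ef'''(Z)+\frac1{\sqrt v}E[f'(S_n)D_n]\longrightarrow0 \tag{17}$$

for every $f\in\mathcal T$ and every sequence $G_n$ in the neighborhood. By (7), there are two possibilities.

*(i) $\sqrt n\,\omega_n\to\infty$.* For one of the two choices of $\zeta$, and along a subsequence, there are $u_n,u_n'$ with

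$$|u_n'-u_n|\le n^{-1/2},\qquad |\zeta'(u_n')-\zeta'(u_n)|\ge\omega_n/4. \tag{18}$$

In the location case both points lie in $[-r-1,r+1]$. By Lemma 1(c), we can fix $p$ so small that the two numbers in (15), evaluated at $G_{p,u_n}$ or $G_{p,u_n'}$, stay bounded away from zero. Put

$$q_n(x)=\frac{\sqrt n}{\omega_n}\Big[\zeta\Big(u_n+\frac x{\sqrt n}\Big)-\zeta(u_n)-\zeta'(u_n)\frac x{\sqrt n}\Big].$$

Then $q_n(0)=0$ and $|q_n'(x)|\le1+|x|$. We claim that $q_n\to0$ locally uniformly. By the Arzelà–Ascoli theorem, it suffices to show that every subsequential limit $q$ vanishes. Take $G_n=G_{p,u_n}$.

The contribution of $\Psi^s$ to $R_n$ tends to zero locally uniformly. To see this, write the density of $G$, in one variable of each integral, as $f_1+f_2$. Choose $f_1$ smooth and compactly supported, with $\|f_2\|_1$ as small as we wish. The integrals against $f_1$ have Lipschitz gradients in $\theta$, uniformly in the other variable. They contribute $O(1/(\sqrt n\,\omega_n))=o(1)$. The integrals against $f_2$ contribute at most $C\|f_2\|_1(1+|y|)^2$, by the bound on the kernels preceding (8).

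It follows from (14) that, locally uniformly,

$$R_n(y)=\tau\,q_n(l(y))\,\mathbf e+o(1).$$

Moreover, $\omega_n^{-1}(J_n-J)\to0$ in probability. Pass to a subsequence along which $J$, $\Sigma$ and $l$ converge. By Hoeffding's decomposition and the Lindeberg theorem, $Y_n^0$ converges in law to a centered normal vector $Y$, and the limits satisfy (15). Since $\Gamma$ is bounded and $D_n$ is uniformly integrable, (17) becomes

$$E\big[f'(Y_1/\sqrt v)\,q(l(Y))\big]=0\qquad\text{for all }f\in\mathcal T.$$

Hence $E[e^{isY_1}q(l(Y))]=0$ for $s\ne0$, and by continuity for all $s$. Differentiating at $s=0$ and using (16) gives $q=0$. This proves the claim.

The same argument applies to the functions $\tilde q_n$ defined with $u_n'$ in place of $u_n$. With $y_n=\sqrt n(u_n'-u_n)\in[-1,1]$, we obtain

$$\frac{\zeta'(u_n')-\zeta'(u_n)}{\omega_n}=q_n(y_n+1)-q_n(y_n)-\tilde q_n(1)\longrightarrow0,$$

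which contradicts (18).

*(ii) $\sqrt n\,\omega_n$ has a finite positive limit.* Then $\omega(s)\le Cs$ by (7). We compare two contaminations for which the second term of (17) has the same limit, but the first does not. Consider the probability vectors

$$\pi=(1,5,8,12)/26,\qquad \pi'=(2,3,10,11)/26,$$

which come from a classical solution of the Prouhet–Tarry–Escott problem. Their power sums of orders 1, 2 and 3 agree, and those of order 4 differ.

Let $G$ be as in Lemma 4, and choose $z_n\to\infty$ with $P_G\{|X|>z_n/2\}\le1/n$. Put

$$G_n=(1-p)G+p\sum_{j=1}^4\pi_j\delta_{jz_n},$$

and define $G_n'$ in the same way from $\pi'$. By Lemma 1(c), we can fix $p\le\epsilon/2$ so small that $d$ stays bounded away from zero along both sequences.

For large $n$, under $G_n$,

$$g(\theta)=(1-p)E_G\psi\big((X-t)e^{-\ell}\big)+p,$$

$$h(\ell)=1-b-(1-p)^2E_{G\times G}K\big((X-X')e^{-\ell}\big)-p^2\sum_j\pi_j^2+O(1/n).$$

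The error bound is uniform on bounded sets, and holds also for the derivative in $\ell$. The main terms are the same under $G_n'$. Thus $\theta_{G_n}-\theta_{G_n'}=O(1/n)$. Since $J(\cdot)$ is Lipschitz, the two functions $R_n$ differ by $o(1)$, locally uniformly. Along a subsequence, $\theta_F$, $J$ and $R_n$ therefore converge to limits that are common to the two sequences.

The vector $\sqrt n(\Psi_n(\theta_F),J_n-J)$ is asymptotically normal, with covariance determined by its first Hoeffding projections. On the $G$ component, these projections converge boundedly to functions common to the two sequences. At the $j$th atom they converge to a common affine function of $\pi_j$. Indeed, at that atom $\psi=1$, $\psi'=0$, the conditional mean of the kernel $\xi$ tends to zero, and $\bar\chi\to1-b-p\pi_j$.

So the limit covariance involves only the power sums of orders at most 3. Consequently $v$, $\nu$ and the second term of (17) have the same limits for the two sequences, and the limit of $\nu$ is not zero.

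On the other hand, write $\nu$ also for that limit. Then $\gamma(jz_n)\to\gamma_0+\nu p\pi_j$, and

$$\Gamma\longrightarrow\Gamma_0+\sum_jp\pi_j(\gamma_0+\nu p\pi_j)^3+3\nu\sum_jp^2\pi_j^2(\gamma_0+\nu p\pi_j)^2,$$

where $\gamma_0$ and $\Gamma_0$ are common to the two sequences. The two limits of $\Gamma$ differ by

$$4\nu^3p^4\sum_j\big(\pi_j^4-(\pi_j')^4\big)\ne0.$$

For $f\in\mathcal T$ with $Ef'''(Z)\ne0$, relation (17) therefore cannot hold for both sequences. □

**Proof of Theorem 3:** *(a)* The existence of $\mu(F)$ was shown before Lemma 4, and Theorem 1 shows that A3 is sufficient. Conversely, suppose that $v_*$ exists. We prove that $\zeta$ is continuously differentiable in both the location and the scale case.

Let $u_j\to u\in\mathbb R$ and $n_j\to\infty$. The functions

$$q_j(x)=\sqrt{n_j}\,\big[\zeta(u_j+x/\sqrt{n_j})-\zeta(u_j)\big]$$

are equi-Lipschitz and vanish at zero. Restrict $p$ to a fixed sequence decreasing to zero. By a diagonal argument, we may assume that $q_j\to q$ locally uniformly and that, for every $p$, the atoms of $G_{p,u_j}$ converge.

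Fix $p$, and draw $n=n_j$ observations from $F=G_{p,u_j}$. The statistics $g_n$ and $h_n$ have variances $O(1/n)$, and $g(\cdot,\ell)$ and $h$ decrease at a rate bounded away from zero. By monotonicity and Chebyshev's inequality, $Y_{n,2}$ is tight. Since $g_n$ is uniformly Lipschitz in $\ell$, so is $Y_{n,1}$. Also $\Psi_n(\hat\theta_n)=0$ with probability tending to one.

The increments $\sqrt n[\Psi_n(\theta_F+y/\sqrt n)-\Psi_n(\theta_F)]$ have kernels that are bounded and equi-Lipschitz for $y$ in compact sets. By (14) and the finite net argument of Lemma 3, they converge in probability, locally uniformly, to

$$-J_py+\tau\,q(l_p(y))\,\mathbf e.$$

Here $-J_p$ is the limit of $\nabla\Psi^s(\theta_F)$, and $l_p$ is the limit of $l$. For small $p$ the matrix $J_p$ is invertible, and $J_p^{-1}\sqrt n\,\Psi_n(\theta_F)$ converges in law to a centered normal vector $Y_p^0$. As $p\to0$, $J_p$, $l_p$ and the covariance of $Y_p^0$ tend to $J$, $l$ and $\Sigma$ evaluated at $G$. None of these objects depends on the sequence $(n_j)$.

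For small $p$, the contraction principle shows that the equation

$$Y=Y_p^0+\tau\,q(l_p(Y))\,J_p^{-1}\mathbf e$$

has a unique solution $Y_p$, which is a Lipschitz function of $Y_p^0$. Hence $Y_n\to Y_p$ in law. Let $w_p^2=\operatorname{Var}Y_{p,1}^0$. Then

$$U_p\doteq Y_{p,1}/w_p=W_p+\tau\alpha_p\,q(V_p)+O(\tau^2|Y_p^0|),$$

where $W_p=Y_{p,1}^0/w_p$, $V_p=l_p(Y_p^0)$ and $\alpha_p=(J_p^{-1}\mathbf e)_1/w_p$. By (15), as $p\to0$ we have $\alpha_p\to\alpha\ne0$, and $(W_p,V_p)$ converges to a normal pair $(W,V)$ with nonzero correlation. Since $W_p$ is exactly standard normal,

$$EH_m(U_p)=\tau m\alpha\,E[H_{m-1}(W)q(V)]+o(\tau),\qquad m\ge1. \tag{19}$$

For small $p$, the variable $U_p$ is nondegenerate. Uniform asymptotic normality and the convergence of types theorem show that it is centered normal, with variance

$$1+t_p=\lim_jv_*(G_{p,u_j})/w_p^2.$$

Thus $EH_m(U_p)$ is zero for odd $m$, and equals $(m-1)!!\,t_p^{m/2}$ for even $m$. Taking $m=2$ in (19) gives $t_p=O(\tau)$. The other values of $m$ then give $E[H_i(W)q(V)]=0$ for all $i\ne1$. By (16), $q$ is linear. By (19) with $m=2$, its slope is

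$$\lim_{p\to0}\frac{t_p}{2\tau\alpha\,E[WV]}.$$

Because $v_*$ does not depend on the sample size, this slope does not depend on $(n_j)$.

Now let $(u_j)$ be bounded, and let $\eta_j,\eta_j'>0$ tend to zero. Apply the above, along common subsequences, with $n_j=\lfloor\eta_j^{-2}\rfloor$ and with $n_j=\lfloor(\eta_j')^{-2}\rfloor$. We obtain

$$\frac{\zeta(u_j+\eta_j)-\zeta(u_j)}{\eta_j}-\frac{\zeta(u_j+\eta_j')-\zeta(u_j)}{\eta_j'}\longrightarrow0.$$

So the difference quotients of $\zeta$ are uniformly Cauchy on compact sets. Their limit is continuous, and it equals $\zeta'$ almost everywhere. Since $\zeta$ is Lipschitz, it is continuously differentiable. This proves A3.

*(b)* The neighborhoods increase with $\epsilon$, so we may take $\epsilon=\epsilon^*$. Let $m\sim\mathrm{Bin}(n,\epsilon^*)$ be the number of observations drawn from $H$.

Suppose first that $b>3/4$, so that $(\epsilon^*)^2=1-b$. Take $H=\delta_0$. With probability tending to $1/2$, we have $\binom m2\ge(1-b)\binom n2$, and then $\hat\sigma_n=0$. The sample median is 0 with probability tending to one. So the law of $\hat\mu_n$ has an atom of mass at least $1/2-o(1)$. Its Kolmogorov distance from every continuous law is at least $1/4-o(1)$.

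Suppose now that $b\le3/4$, so that $(1-\epsilon^*)^2=1-b$. Let $H$ be the law of $z^U$, with $U$ uniform on $[1,2]$. Fix $n>2/b$. Let $z\to\infty$, keeping the clean observations and the exponents fixed. Put $B_n=\binom{n-m}2/\binom n2$. By the central limit theorem, $p_n=P\{B_n>1-b\}$ and $p_n'=P\{B_n<1-b\}$ both tend to $1/2$.

On $\{B_n>1-b\}$, the pairs involving an outlier make up a fraction less than $b$, so $\hat\sigma_n$ stays bounded. Moreover $(1-m/n)^2\ge B_n>1/4$, so $m<n/2$. Hence $\hat\mu_n$ stays bounded.

On $\{B_n<1-b\}$, those pairs make up a fraction greater than $b$. Their distances almost surely tend to infinity, so $\hat\sigma_n\to\infty$. The pairs involving the largest observation $x_{(n)}$ make up the fraction $2/n<b$. Thus $\hat\sigma_n$ is at most a constant times the range of the other observations, and this range is $o(x_{(n)})$. For sufficiently small fixed $\eta>0$, it follows that

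$$n\,g_n(\eta\hat\sigma_n,\log\hat\sigma_n)\ge1-(n-1)\|\psi'\|_\infty(\eta+o(1))>0.$$

Therefore $\hat\mu_n\ge\eta\hat\sigma_n\to\infty$.

Assume that, along some sequence $z\to\infty$, the law of $\hat\mu_n$ is within Kolmogorov distance $\rho<\min\{p_n/2,p_n'\}$ of a normal law. Since $p_n>2\rho$, these normal laws give a fixed compact interval a mass bounded away from zero. So their means and variances are bounded, and they are tight. But for every $x$, they give $(x,\infty)$ a mass of at least $p_n'-\rho-o(1)$, a contradiction. The supremum in (b) is thus at least $\min\{p_n/2,p_n'\}$, which tends to $1/4$. □
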